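# Long subthreshold periods under Ornstein-Uhlenbeck noise and a critical signal in stochastic Hodgkin-Huxley systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A conductance-based neuron receives the increments of $Y_t=\vartheta t+X_t$, where $X$ is an Ornstein-Uhlenbeck process with backdriving force $\tau$ and volatility $\sqrt c$. We study the probability that the membrane potential, from a fixed starting point below a level $v$, stays below $v$ up to time $t$. There is a critical signal $\vartheta_c$ which does not depend on the noise parameters. Minus the logarithm of the probability is of order $t$ for $\vartheta<\vartheta_c$, and is asymptotic to $\tau^2(\vartheta-\vartheta_c)^2t^3/(6c)$ for $\vartheta>\vartheta_c$.

For the Hodgkin-Huxley equations with $-12<v<120$ and gating variables starting in $(0,1)$, the critical signal is the steady potassium plus leak current at voltage $v$. At this signal the order is $t^{759/377}$, and we give two-sided bounds which are uniform across the transition. Conditionally on staying below $v$, the efficient estimator of $\vartheta$ converges to $\min(\vartheta,\vartheta_c)$.

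## 1 Introduction

In the stochastic Hodgkin-Huxley system

$$dV_t=dY_t-F(V_t,n_t,m_t,h_t)\,dt,\qquad dj_t=[\alpha_j(V_t)(1-j_t)-\beta_j(V_t)j_t]\,dt,\quad j\in\{n,m,h\},\tag{1}$$

randomness enters only through the accumulated input

$$Y_t=R(t)+X_t,\qquad dX_t=-\tau X_t\,dt+\sqrt c\,dW_t,\qquad \tau,c>0 .\tag{2}$$

Positive Harris recurrence of systems of this kind is due to Höpfner, Löcherbach and Thieullen [7]; see Höpfner [6] for a constant signal, $R(t)=\vartheta t$. Höpfner [5] proves local asymptotic normality for polynomials $R$ in (2). He deduces that a constant signal can be estimated efficiently from the membrane potential at rate $t^{3/2}$, with information asymptotic to $\tau^2t^3/(3c)$. He also reports long quiet periods in simulations.

Information of order $t^3$ means that the noise can hardly imitate a change of the signal. This suggests a question: how likely is it that the noise keeps a strongly stimulated neuron quiet for a long time? We fix a level $v$ and study the tail of

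$$T:=\inf\{t\ge0:V_t\ge v\}$$

under the law $Q_\vartheta$ of the system with constant signal and fixed starting point, $V_0<v$. With white noise ($\tau=0$), confining $V$ to an interval has a bounded cost per unit of time, so the tail is at least exponential for every signal. Under (2) there is a phase transition.

*i)* Every conductance-based model in the sense of section 2 has a critical signal $\vartheta_c$, independent of $(\tau,c)$. Below it the tail is exponential. Above it, $-\log Q_\vartheta(T>t)$ is asymptotic to $\frac12(\vartheta-\vartheta_c)^2$ times the information. Polynomial input of degree $p\ge2$ with positive leading coefficient gives the order $t^{2p+1}$.

*ii)* Take the Hodgkin-Huxley functions of [8], a level $-12<v<120$, and gating variables starting in $(0,1)$. Then the critical signal equals

$$\vartheta_*:=36\,n_*^4\,(v+12)+0.3\,(v-10.6),\qquad n_*:=\frac{\alpha_n(v)}{\alpha_n(v)+\beta_n(v)} .\tag{3}$$

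This is the steady current at voltage $v$ with the sodium current removed. With $\Delta:=\vartheta-\vartheta_*$ we have, for large $t$ and uniformly for $\vartheta$ in compacts,

$$-\log Q_\vartheta(T>t)-\frac{\tau^2}{6c}\,\Delta_+^2\,t^3\;\asymp\;\Lambda:=
\begin{cases}
|\Delta|^{-191/93}\;t, & \Delta\le -t^{-186/377},\\
t^{759/377}, & |\Delta|\le t^{-186/377},\\
\Delta^{191/284}\;t^{333/142}, & \Delta\ge t^{-186/377}.
\end{cases}\tag{4}$$

Here $\asymp$ means that the ratio lies between two positive constants, which we do not identify. In the stationary regime with $\Delta>0$, the leading term is $\tau^2\Delta^2t^3/(24c)$.

*iii)* Under the assumptions of *ii)* and conditionally on $\{T>t\}$, the efficient estimator of [5] converges to $\min(\vartheta,\vartheta_*)$. For $\vartheta\ge\vartheta_*$ we find the exact order of its distance from $\vartheta_*$.

The sodium current is missing from (3) because short downward excursions of $V$ can close the gate $m$ while leaving $n$ almost unchanged. The exponents in (4) come from the power $m^3$ in $F$ and from the constants $18$ and $80$ in $\beta_m$ and $\beta_n$. Thus *ii)* and *iii)* use the rate functions at voltages far outside the physiological range, whereas *i)* needs no particular form of these functions. For $v=0,10,20$ the value of $\vartheta_*$ is about $1.2$, $40$, $172$.

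The closest earlier results known to us concern Gaussian processes. If $F$ is a positive multiple of $V$, the stationary potential is Gaussian and its spectral density vanishes at the origin. For such processes, Feldheim, Feldheim and Nitzan [2] prove super-exponential upper bounds on the probability of staying on one side of the mean; see also Feldheim, Feldheim and Mukherjee [1, remark 2]. The idea of playing a one-sided constraint against a stationary antiderivative is used in [2], and our upper bounds start from it. In (1) the potential is not Gaussian, and the critical signal is the value of a control problem. Interspike intervals of integrate-and-fire neurons under coloured noise are treated through weak-noise approximations by Schwalger, Droste and Lindner [10]. For (1), the papers [6] and [7] give laws of large numbers for interspike times, but not the tail asymptotics considered here.

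Section 2 prepares estimates for the Ornstein-Uhlenbeck process and two changes of measure. Assertion *i)* is theorem 1 in section 3. Assertion *ii)* consists of theorems 2 and 3 in section 4, where propositions 2 and 3 are the main steps. Assertion *iii)* is theorem 4 in section 5.

## 2 Ornstein-Uhlenbeck functionals and changes of measure

A *conductance-based model* is a system (1)+(2) with any finite number $k$ of gating variables, collected in a vector $\mathbf j\in[0,1]^k$, such that

- $F(u,\mathbf j)=g(\mathbf j)\,u-f(\mathbf j)$, with $f,g$ Lipschitz and $g_0:=\min g>0$;
- all $\alpha_j,\beta_j$ are positive and locally Lipschitz, and $\inf_u(\alpha_j+\beta_j)(u)>0$.

Inputs $R$ are locally Lipschitz with $R(0)=0$. Except in section 4.5, the starting point $(V_0,\mathbf j_0,x_0)$ of $(V,\mathbf j,X)$ is deterministic. Constant signals satisfy $|\vartheta|\le\bar\vartheta$, with $\bar\vartheta$ arbitrary but fixed. The letter $C$ denotes positive constants which may change from line to line. They depend on the model, on $\tau,c,v,\bar\vartheta$ and on the starting point. In sections 3, 4.5 and 5 the input is fixed, and constants may depend on it too.

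Write $F_s$ for $F(V_s,\mathbf j_s)$. We have

$$F(u,\mathbf j)\le C-g_0|u|\qquad\text{for }u\le v .\tag{5}$$

The process $U:=V-X$ solves $U'=R'+f-gX-gU$. Hence solutions exist for all times, and

$$|U_t|\le e^{-g_0t}|U_0|+C\int_0^te^{-g_0(t-s)}\,(1+|R'(s)|+|X_s|)\,ds .\tag{6}$$

Let $Q_R$ be the law of $V$ on the canonical path space with filtration $(\mathcal G_t)$. As in Holbach [3] and in [5], the gating variables and

$$Y_t=x_0+V_t-V_0+\int_0^tF_s\,ds\tag{7}$$

are adapted functionals of $V$ and the starting point, defined for every continuous path. Under $Q_R$ we write $X=Y-R$. Then $dV=b\,dt+\sqrt c\,dW$ with $b:=R'-F-\tau X$.

**Lemma 1:** a) For two inputs $R,\widetilde R$, put $\rho=R-\widetilde R$ and $I_t=\frac1c\int_0^t(\rho'+\tau\rho)^2ds$. For $H\in\mathcal G_t$ and $a>1$,

$$-\log Q_R(H)\le\frac{a}{2(a-1)}\,I_t-a\log Q_{\widetilde R}(H).$$

b) The density of $Q_{\vartheta+y}$ with respect to $Q_\vartheta$ on $\mathcal G_t$ is $\exp(yS_t-\frac12y^2J_t)$ where, with $X_s=Y_s-\vartheta s$,

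$$cS_t=(1+\tau t)X_t-x_0+\tau^2\int_0^tsX_s\,ds,\qquad cJ_t=t+\tau t^2+\frac{\tau^2t^3}{3}.$$

**Proof:** By Girsanov's theorem, as in [5, section 3.1], the density of $Q_{\widetilde R}$ with respect to $Q_R$ is

$$\exp\Big(-\frac1{\sqrt c}\int_0^t(\rho'+\tau\rho)\,dW-\frac{I_t}2\Big).$$

Its moment of order $a'=a/(a-1)$ is $\exp(a'(a'-1)I_t/2)$, so Hölder's inequality gives a). For b), take $\rho(s)=-ys$, insert $\sqrt c\,dW=dX+\tau X\,ds$ and integrate by parts. $\square$

**Lemma 2:** Put $Z_t:=\int_0^t(X_s^2+V_s^2+b_s^2)\,ds$. For $t\ge1$ and $y>0$,

$$\text{a)}\quad Q_R\Big(\int_0^tX_s^2\,ds\ge y\Big)\le e^{Ct-\tau^2y/(2c)},\qquad\qquad\text{b)}\quad Q_\vartheta(Z_t\ge y)\le e^{Ct-y/C}.$$

**Proof:** The law of $X$ has density

$$\exp\Big(\frac{\tau}{2c}(x_0^2+ct-X_t^2)-\frac{\tau^2}{2c}\int_0^tX_s^2\,ds\Big)$$

with respect to the law of $x_0+\sqrt c\,W$. This gives a). By (6), Young's convolution inequality and $|b|\le C(1+|V|+|X|)$, we have $Z_t\le C(t+\int_0^tX_s^2ds)$. So b) follows from a). $\square$

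**Lemma 3:** For $t\ge C$ we have $Q_\vartheta(T>t)\le e^{-t/C}$.

**Proof:** By lemma 2, choose $K$ with $Q_\vartheta(Z_t\ge Kt/2)\le e^{-t}$. Put $\sigma_0=-1$ and

$$\sigma_{i+1}=\inf\{s\ge\sigma_i+1:X_s^2+V_s^2\le K\}.$$

If $Z_t<Kt/2$, the set $\{s\le t:X_s^2+V_s^2\le K\}$ has measure at least $t/2$. It is covered by the intervals $[\sigma_i,\sigma_i+1]$, $i\ge1$, so $\sigma_{\lceil t/2\rceil}\le t$.

On $\{\sigma_i+1<T\}$, $i\ge1$, relations (5) and (7) force $X_{\sigma_i+1}\le C$. Given $\mathcal G_{\sigma_i}$, this variable is Gaussian with a fixed variance and mean at least $-\sqrt K$. Therefore $Q_\vartheta(\sigma_{i+1}<T)\le(1-1/C)\,Q_\vartheta(\sigma_i<T)$, and the assertion follows by iteration. $\square$

For lower bounds we make $V$ follow a *reference path*. This is a continuous process $\phi$ with $\phi_0=V_0$, built from blocks of a fixed length. On each block it has one of finitely many Lipschitz shapes, selected measurably from the past of $V$ at the beginning of the block.

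**Lemma 4:** Let $\phi$ be a reference path, $\eta>0$, and $H=\{|V-\phi|\le\eta\text{ on }[0,t]\}$. If $\int_0^t(b_s^2+\phi_s'^2)\,ds\le K$ on $H$, then

$$Q_\vartheta(H)\ge\exp\Big(-\frac{\pi^2c\,t}{4\eta^2}-\frac{2K}c\Big).$$

**Proof:** Construct block by block the law $P$ under which $B=(V-\phi)/\sqrt c$ is a Brownian motion. The classical small ball bound gives $P(H)\ge\exp(-\pi^2ct/(8\eta^2))$.

The drifts $b$ and $\phi'$ are square integrable on $[0,t]$ along every continuous path. So $Q_\vartheta$ and $P$ are equivalent on $\mathcal G_t$ ([9, theorem 7.7]), with density $\mathcal E=\exp(M_t-\frac12\langle M\rangle_t)$, where $M=c^{-1/2}\int(b-\phi')\,dB$. On $H$ we have $\mathcal E^{-1}\le e^{2K/c}\exp(-M_t-\frac12\langle M\rangle_t)$, and the last exponential has $P$-expectation at most $1$. By Cauchy-Schwarz,

$$P(H)^2\le Q_\vartheta(H)\,E_P(\mathcal E^{-1};H)\le Q_\vartheta(H)\,e^{2K/c}.\qquad\square$$

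## 3 Conductance-based models with polynomial input

Let $G(t)$ be the supremum of $\int_0^tF(u_s,\mathbf j_s)\,ds$ over all continuous voltage paths $u\le v$ and all starting values of the gating variables, these being driven by $u$. The function $G$ is subadditive, and $|G(t)|\le Ct$. Hence

$$\vartheta_c:=\lim_{t\to\infty}G(t)/t$$

exists and is finite. It is the largest mean current which the membrane can carry without exceeding $v$, and it does not involve $\tau$ or $c$.

**Proposition 1:** Let $\vartheta<\vartheta_c$.

a) If $V_0<v$, then $Q_\vartheta(T>t)\ge e^{-Ct}$ for $t\ge1$.

b) There is some $l$ such that $Q_\vartheta(V<v\text{ on }[l,l+t])\ge e^{-Ct}$ for $t\ge1$ and every starting point, with $C$ uniform over bounded sets of starting points.

**Proof:** 1) We first find a path which carries enough current for all starting values of the gating variables. For large $l$, choose $u\le v$ and a starting value with $\int_0^lF\ge G(l)-1$. Then

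$$\int_0^{\sqrt l}F\ge G(l)-1-G(l-\sqrt l)=o(l).$$

By (5), $\int_0^{\sqrt l}|u|=o(l)$ and $\int_0^l|u|=O(l)$. A change of the starting value alters $F$ at time $s$ by at most $C(1+|u_s|)e^{-s/C}$, and so alters $\int_0^lF$ by $o(l)$. We can therefore fix $l$ and $u$ such that $\int_0^lF\ge\vartheta l+1$ for all starting values.

2) On uniformly bounded paths, $\int_0^lF$ is Lipschitz in $u$ for the $L^1$ norm, uniformly in the starting value, by Gronwall's lemma. Approximating $u$ in $L^1$, we obtain a Lipschitz shape $\phi^+$ with both end values $v-1$, and some $\eta\in(0,1)$, with the following property: every path within uniform distance $\eta$ of $\phi^+$ stays below $v$ and has $\int_0^lF\ge\vartheta l$. By (5), there is also a Lipschitz shape $\phi^-\le v-1$ with the same end values such that every path within distance $\eta$ of it has $\int_0^lF\le\vartheta l$.

3) Let $\phi$ go linearly from $V_0$ to $v-1$ on $[0,l]$. On $[il,(i+1)l]$, $i\ge1$, use $\phi^+$ if $\int_0^{il}(F_s-\vartheta)\,ds\le0$, and $\phi^-$ otherwise. As long as $|V-\phi|\le\eta$, this rule keeps $\int_0^\cdot(F_s-\vartheta)\,ds$ bounded. By (7), $X$ and $b$ are then bounded too, uniformly in time and over bounded sets of starting points. Lemma 4 gives b). If we also require $\eta<v-V_0$, it gives a). $\square$

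**Theorem 1:** Consider a conductance-based model with fixed starting point, $V_0<v$. As $t\to\infty$ the following holds.

a) For $\vartheta<\vartheta_c$, $\;-\log Q_\vartheta(T>t)\asymp t$.

b) For $\vartheta\ge\vartheta_c$, $\;-\log Q_\vartheta(T>t)=\dfrac{\tau^2(\vartheta-\vartheta_c)^2}{6c}\,t^3+o(t^3)$.

c) For $R(s)=\sum_{i=1}^p\vartheta_is^i$ with $p\ge2$ and $\vartheta_p>0$, $\;-\log Q_R(T>t)\sim\dfrac{\tau^2\vartheta_p^2}{2c\,(2p+1)}\,t^{2p+1}$.

**Proof:** Part a) is lemma 3 together with proposition 1.

On $\{T>t\}$, (7) gives $X_s\le C+G(s)-R(s)$ for all $s\le t$. Hence $\int_0^tX_s^2ds$ is at least $(\vartheta-\vartheta_c)^2t^3/3+o(t^3)$ in case b), and at least $(1+o(1))\,\vartheta_p^2\,t^{2p+1}/(2p+1)$ in case c). Lemma 2 a) gives the upper bounds on the probability.

For the lower bounds, apply lemma 1 a) with $\widetilde R(s)=\vartheta's$, $\vartheta'<\vartheta_c$, and use proposition 1 a). Here $I_t\sim\tau^2(\vartheta-\vartheta')^2t^3/(3c)$ in case b), and $I_t\sim\tau^2\vartheta_p^2t^{2p+1}/(c(2p+1))$ in case c). Let $t\to\infty$, then $a\to\infty$ and $\vartheta'\uparrow\vartheta_c$. $\square$

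## 4 The Hodgkin-Huxley model

From now on we use the functions of Hodgkin and Huxley [4], with the constants of Izhikevich [8, pp. 37–38] as in [5], [6], [7]:

$$F(u,n,m,h)=36\,n^4(u+12)+120\,m^3h\,(u-120)+0.3\,(u-10.6),$$

$$\alpha_n(u)=\frac{0.1-0.01u}{e^{1-0.1u}-1},\qquad\alpha_m(u)=\frac{2.5-0.1u}{e^{2.5-0.1u}-1},\qquad\alpha_h(u)=0.07\,e^{-u/20},$$

$$\beta_n(u)=0.125\,e^{-u/80},\qquad\beta_m(u)=4\,e^{-u/18},\qquad\beta_h(u)=\frac1{e^{3-0.1u}+1}.$$

This is a conductance-based model. The functions $\alpha_n,\alpha_m,\beta_h$ increase and the other three decrease. We fix $v\in(-12,120)$, define $n_*,\vartheta_*$ by (3), and take $\bar\vartheta\ge|\vartheta_*|+1$. Except in section 4.5 we assume

$$V_0<v,\qquad(n_0,m_0,h_0)\in(0,1)^3 .\tag{8}$$

### 4.1 A balance of charge

Write $D:=v-V$ for the depth below the level, and $k_*:=\alpha_n(v)+\beta_n(v)$. Then

$$n'=-k_*(n-n_*)-r,\qquad r:=[\alpha_n(v)-\alpha_n(V)](1-n)+\beta_n(v)\,n\,(e^{D/80}-1).\tag{9}$$

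Both summands of $r$ are nonnegative when $V\le v$. Let $\Phi$ be a polynomial with

$$\Phi'(n)=\frac{36(v+12)}{k_*}\,(n^3+n^2n_*+nn_*^2+n_*^3).$$

On $[0,1]$, $\Phi'$ lies between two positive constants. Define the *deficit* $L_t:=\int_0^t\ell_s\,ds$ by

$$\ell:=(36n^4+0.3)\,D+120\,m^3h\,(120-V)+\Phi'(n)\,r .$$

**Lemma 5:** a) For every starting point and every path,

$$X^*_t:=Y_t-\vartheta_*t=x_0+V_t-V_0-\Phi(n_t)+\Phi(n_0)-L_t ,\tag{10}$$

and $\ell\ge0.3\,D$ whenever $V\le v$.

b) Under (8), up to time $T$,

$$\frac1C\big(D+n(e^{D/80}-1)+m^3\big)\;\le\;\ell\;\le\;C\,(e^{D/80}-1+m^3),\tag{11}$$

$$X_t^*\le C-L_t,\qquad\int_0^t|n_s-n_*|\,ds\le C(1+L_t).\tag{12}$$

**Proof:** By (3),

$$F=\vartheta_*+36(v+12)(n^4-n_*^4)-(36n^4+0.3)D-120\,m^3h\,(120-V).$$

By (9), $\frac d{dt}\Phi(n)=-36(v+12)(n^4-n_*^4)-\Phi'(n)r$. Adding gives $F+\frac d{dt}\Phi(n)=\vartheta_*-\ell$, and (7) gives (10). All three summands of $\ell$ are nonnegative when $V\le v$.

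Up to time $T$ we have $h'\ge\alpha_h(v)(1-h)-\beta_h(v)h$, so $h\ge1/C$. This gives the lower bound in (11). The upper bound follows from $\alpha_n(v)-\alpha_n(V)\le CD$ and $D\le80(e^{D/80}-1)$. The first part of (12) follows from (10). For the second, solve the linear equation (9) for $n-n_*$ and use $0\le r\le C\ell$. $\square$

The next two subsections show that keeping the deficit below $\varepsilon$ per unit of time costs, in log-probability, an amount of order $\varepsilon^{-q}$ per unit of time, where

$$q:=191/93 .$$

Both use the following scales. For small $\delta>0$, put

$$A:=\delta^{-160/31},\qquad D^\circ:=18\log A,\qquad\lambda:=A^{71/40},\qquad\Gamma:=\delta^{-191/31}.$$

They satisfy

$$e^{D^\circ/80}=A^{9/40},\qquad A^{-31/40}=\delta^4,\qquad\Gamma=A/\delta=\lambda\delta^3=(\delta^3)^{-q}.\tag{13}$$

To see where they come from, think of keeping $m$ of order $\delta$ by one downward pulse in each period of length $\delta$. A pulse of width $1/A$ has to reach depth $D^\circ$ to reduce $m$ by a fixed factor. It costs about $A$, and through $\beta_n$ it adds about $A^{-31/40}$ to the deficit. We have matched this with the deficit $\delta^4$ caused by $m^3$ during one period.

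### 4.2 An upper bound for paths with small deficit

**Proposition 2:** There is $\varepsilon_0>0$ such that for $0<\varepsilon\le\varepsilon_0$, $|\vartheta|\le\bar\vartheta$ and $t\ge C$,

$$Q_\vartheta(T>t,\;L_t\le\varepsilon t)\le\exp(-t\,\varepsilon^{-q}/C).$$

**Proof:** 1) Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $\delta\le1/2$, so that $D^\circ\ge1$, put

$$\Psi:=A\;n\;\chi(D-D^\circ)\;e^{-m/\delta}\in[0,A],\qquad M:=\sqrt c\int\partial_V\Psi\,dW .$$

Itô's formula gives

$$\Psi_t-\Psi_0=M_t-\tfrac12\langle M\rangle_t+\int_0^t(a_1+a_2+a_3+a_4)\,ds$$

with

$$a_1=\partial_n\Psi\;n',\qquad a_2=-\frac{\Psi}{\delta}\,\alpha_m(V)(1-m),\qquad a_3=\frac m\delta\,\Psi\,\beta_m(V),$$

$$a_4=b\,\partial_V\Psi+\frac c2\,\partial_V^2\Psi+\frac c2\,(\partial_V\Psi)^2 .$$

2) We bound these terms up to time $T$, using (11) and (13). First, $a_1\le A\,\alpha_n(v)$.

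Put $\gamma:=\alpha_m(v-1)/(2e)$. If $D\le1$ and $m\le\delta$, then $a_2\le-\gamma\Gamma n$. Otherwise $a_2\le0$ and $\lambda\ell\ge\lambda\delta^3/C=\Gamma/C$. In both cases

$$a_2\le-\gamma\,\Gamma\,n+C\lambda\ell .$$

Since $ye^{-y}\le1$, we have $a_3\le CA\,n\,e^{D/18}\,1_{\{D\le D^\circ+1\}}$. For $D\le1$ this is at most $CA$. For $1\le D\le D^\circ+1$ we have $e^{D/18}\le CA^{31/40}(e^{D/80}-1)$. Hence

$$a_3\le CA+C\lambda\ell .$$

The derivatives $\partial_V\Psi$ and $\partial_V^2\Psi$ vanish unless $D^\circ\le D\le D^\circ+1$, and are bounded by $CAn$. As $A^2=\lambda e^{D^\circ/80}$,

$$a_4\le b^2+CA^2\,n\,1_{\{D\ge D^\circ\}}\le b^2+C\lambda\ell .$$

3) By (12), $\int_0^tn_s\,ds\ge n_*t-C(1+L_t)$. Put $\kappa:=\gamma n_*/5$. Since $A=\delta\Gamma$ and $\Gamma\le\lambda$, steps 1) and 2) show that on $\{T>t\}$

$$M_t-\tfrac12\langle M\rangle_t\;\ge\;5\kappa\Gamma t-C_1(\Gamma+\delta\Gamma t+\lambda L_t)-Z_t ,$$

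with $C_1$ independent of $\delta$, $t$ and $\vartheta$. Define $\delta$ by $\kappa\delta^3=C_1\varepsilon$. Take $\varepsilon_0$ so small that $\delta\le1/2$ and $C_1\delta\le\kappa$, and let $t\ge C_1/\kappa$. On $\{T>t,\,L_t\le\varepsilon t\}$ the right hand side is then at least $2\kappa\Gamma t-Z_t$.

So on this event either $M_t-\frac12\langle M\rangle_t\ge\kappa\Gamma t$ or $Z_t\ge\kappa\Gamma t$. The first alternative has probability at most $e^{-\kappa\Gamma t}$, by the exponential supermartingale. The second has probability at most $e^{Ct-\kappa\Gamma t/C}$, by lemma 2 b). Since $\Gamma$ is a constant multiple of $\varepsilon^{-q}$, the assertion follows after decreasing $\varepsilon_0$. $\square$

### 4.3 A matching lower bound

**Proposition 3:** For $\varepsilon_0$ small enough, $0<\varepsilon\le\varepsilon_0$, $-\bar\vartheta\le\vartheta\le\vartheta_*-\varepsilon$ and $t\ge1$,

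$$Q_\vartheta\Big(T>t,\;\sup_{s\le t}|X_s|\le C\log\frac1\varepsilon\Big)\ge\exp(-C\,t\,\varepsilon^{-q}).$$

**Proof:** 1) Let $\delta=1/N$, with an integer $N\ge2$ so large that $V_0\le v-2\delta^3$. Define a pulse by

$$P(s):=\big[\,D^\circ-160\log(1+A|s|)\,\big]_+ .$$

It vanishes for $|s|\ge A^{-71/80}=\delta^{142/31}$, hence for $|s|\ge\delta/2$. On its support, $e^{P/80}=A^{9/40}(1+A|s|)^{-2}$. Direct integration and (13) give

$$\int P'^2\,ds\le CA,\qquad\int(e^{P/80}-1)\,ds\le2\delta^4,\qquad\int_{-1/A}^{1/A}e^{P/18}\,ds\ge2^{-71/9}.\tag{14}$$

Define two shapes on $[0,1]$ by

$$\phi^+(s):=v-2\delta^3-\sum_{i=1}^NP\big(s-(i-\tfrac12)\delta\big),\qquad\phi^-(s):=\phi^+(s)-11\,\bar\vartheta\,\sin(\pi s).$$

Let the reference path $\phi$ go linearly from $V_0$ to $v-2\delta^3$ on $[0,1]$. On $[i,i+1]$, $i\ge1$, use $\phi^+$ if $L_i\ge(\vartheta_*-\vartheta)\,i$, and $\phi^-$ otherwise. We work on the event

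$$H:=\{|V-\phi|\le\delta^3\text{ on }[0,t]\}\subset\{T>t\}.$$

2) We show that $m$ is small on $H$. After time $1$, the depth $D$ dominates the pulses. By (14), the integral of $\beta_m(V)=\beta_m(v)e^{D/18}$ over each period $[i\delta,(i+1)\delta]\subset[1,t]$ is at least a constant $\kappa_0>0$. From $m'\le\alpha_m(v)-\beta_m(V)m$ we get

$$m_{(i+1)\delta}\le e^{-\kappa_0}\,m_{i\delta}+\alpha_m(v)\,\delta ,$$

and within one period $m$ grows by at most $\alpha_m(v)\delta$. Therefore

$$m_s\le e^{-\kappa_0N}+C\delta\le C\delta\qquad\text{for }2\le s\le t .\tag{15}$$

3) By (11) and (14), $L$ increases by at most $C$ on any block. On a block of shape $\phi^+$ after time $2$, (15) shows that it increases by at most $C(\delta^3+N\delta^4)=:C_2\delta^3$. On a complete block of shape $\phi^-$, the bound $\ell\ge0.3D$ shows that it increases by at least $6.6\,\bar\vartheta/\pi\ge\vartheta_*-\vartheta$.

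Now take the least $N$ with $C_2\delta^3\le\varepsilon$. For small $\varepsilon_0$ it meets the requirements of step 1), and $\delta^3\asymp\varepsilon$. After time $2$, the sequence $L_i-(\vartheta_*-\vartheta)i$ has bounded increments, which are nonpositive when it is nonnegative and nonnegative when it is negative. Thus $|L_s-(\vartheta_*-\vartheta)s|\le C$ for $s\le t$.

4) On $H$ we have $|V|\le C\log(1/\delta)$. By (10) and step 3), the same bound holds for $X$, and then for $b$. By (14), $\int\phi'^2\le CNA=C\Gamma$ on each block. Lemma 4 yields

$$Q_\vartheta(H)\ge\exp\big(-Ct(\delta^{-6}+\Gamma)\big).$$

Since $6<191/31$, we have $\delta^{-6}\le\Gamma\le C\varepsilon^{-q}$. $\square$

### 4.4 The phase transition

**Theorem 2:** In the Hodgkin-Huxley model, let $-12<v<120$ and assume (8). For every $\bar\vartheta$ there is a constant $C$ such that for all $|\vartheta|\le\bar\vartheta$ and $t\ge C$,

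$$\frac{\Lambda}{C}\;\le\;-\log Q_\vartheta(T>t)-\frac{\tau^2}{6c}\,\Delta_+^2\,t^3\;\le\;C\Lambda ,$$

where $\Delta=\vartheta-\vartheta_*$ and $\Lambda$ is defined in (4). In particular $\vartheta_c=\vartheta_*$, and $T$ has exponential moments of all orders if and only if $\vartheta\ge\vartheta_*$.

**Proof:** 1) Put $\varepsilon_t:=t^{-2/(q+2)}=t^{-186/377}$ and

$$\varepsilon:=\begin{cases}\max(|\Delta|,\varepsilon_t),&\Delta\le\varepsilon_t,\\ (\Delta t^2)^{-1/(q+1)},&\Delta\ge\varepsilon_t.\end{cases}$$

Then $\Lambda=t\varepsilon^{-q}$ in all three cases of (4). For $\Delta\ge-\varepsilon_t$ we have

$$\varepsilon\le\varepsilon_t,\qquad\log\frac1\varepsilon\le C\log t,\qquad\Lambda=\varepsilon\,\max(\Delta,\varepsilon_t)\,t^3\ge t^{759/377}.\tag{16}$$

As $759/377>2$, terms of order $t^2\log t$ are negligible against $\Lambda$ in this range. We take $t$ so large that $6\varepsilon_t\le\varepsilon_0$.

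2) We bound the probability from below. For $\Delta\le-\varepsilon_t$, apply proposition 3 with $\min(|\Delta|,\varepsilon_0)$, which is at least $|\Delta|/C$.

For $\Delta>-\varepsilon_t$, apply proposition 3 to the signal $\vartheta_*-\varepsilon$. Pass from this signal to $\vartheta$ by lemma 1 b), with $y=\Delta+\varepsilon\ge0$. On the event of proposition 3 we have $|S_t|\le Ct^2\log t$. Hence

$$-\log Q_\vartheta(T>t)\le\frac{\tau^2}{6c}\,y^2t^3+Ct^2\log t+C\Lambda .$$

By (16), $y^2t^3\le\Delta_+^2t^3+3\Lambda$. This proves the second inequality of the theorem.

3) We bound the probability from above for $\Delta\le0$. If $6\varepsilon>\varepsilon_0$, then $\Lambda\le Ct$ and lemma 3 suffices. Otherwise proposition 2 at time $t/2$ gives

$$Q_\vartheta(T>t,\;L_{t/2}\le3\varepsilon t)\le e^{-\Lambda/C}.$$

On $\{T>t,\,L_{t/2}>3\varepsilon t\}$, (12) shows that for $s\in[t/2,t]$

$$X_s=X_s^*-\Delta s\le C-3\varepsilon t+\varepsilon t\le-\varepsilon t ,$$

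because $\varepsilon t\ge\varepsilon_tt\to\infty$. So $\int_0^tX_s^2ds\ge\varepsilon^2t^3/2$ on this event. Since $\varepsilon\ge\varepsilon_t$, we have $\varepsilon^2t^3\ge\max(\Lambda,t^2)$, and lemma 2 a) bounds its probability by $e^{-\Lambda/C}$. This proves the first inequality for $\Delta\le0$. In particular,

$$Q_{\vartheta_*}(T>t)\le\exp(-\varepsilon_t^2t^3/C).\tag{17}$$

4) Let $\Delta\ge0$. Lemma 1 b) at the signal $\vartheta_*$ gives, for $H\in\mathcal G_t$,

$$Q_\vartheta(H,\,T>t)\le e^{-\tau^2\Delta^2t^3/(6c)}\;E_{\vartheta_*}\big(e^{\Delta S_t};\,H,\,T>t\big),\tag{18}$$

where $S_t$ is formed from $X^*$. By (12), $S_t\le Ct^2-t^2L_{t/2}/C$ on $\{T>t\}$. Therefore

$$E_{\vartheta_*}(e^{\Delta S_t};T>t)\le e^{Ct^2}\Big[Q_{\vartheta_*}(T>t,\,L_{t/2}\le\varepsilon t)+e^{-\Delta\varepsilon t^3/C}\,Q_{\vartheta_*}(T>t)\Big].$$

The first term in the bracket is at most $e^{-\Lambda/C}$ by proposition 2. So is the second, by (17) and because $(\Delta\varepsilon+\varepsilon_t^2)t^3\ge\Lambda$. The factor $e^{Ct^2}$ is absorbed by (16). This proves the first inequality for $\Delta\ge0$.

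Comparison with theorem 1 gives $\vartheta_c=\vartheta_*$. The assertion on exponential moments follows from the tail bounds. $\square$

**Remark 1:** In [6] and [7], a spike begins when $m$ crosses $h$ from below. Theorem 2 concerns a voltage level, and the two conventions differ here. For small $\delta$, (15) and $h\ge1/C$ give $m<h$ on $[2,t]$ on the event $H$ of section 4.3. So $Q_\vartheta(m<h\text{ on }[2,t])$ decays at most exponentially as soon as $\vartheta<\vartheta_*$ for *some* level $v\in(-12,120)$ above $V_0$.

### 4.5 The stationary regime

For $\vartheta>0$, the process $(V,n,m,h,X)$ is positive Harris recurrent ([6, theorem 3.1]). Write $Q^\mu_\vartheta$ for its law when started from its invariant probability $\mu$.

**Theorem 3:** In the Hodgkin-Huxley model with $-12<v<120$ and $\vartheta>\max(\vartheta_*,0)$,

$$-\log Q^\mu_\vartheta(V<v\text{ on }[0,t])\;\sim\;\frac{\tau^2\Delta^2}{24\,c}\,t^3,\qquad t\to\infty .$$

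**Proof:** 1) Under $Q_\vartheta^\mu$, $X$ is a stationary centred Gaussian process. By Jensen's inequality, the integral term in (6) has Gaussian tails, uniformly in $t$. Letting $t\to\infty$ in (6), we see that $U$, and hence $V$, has Gaussian tails under $\mu$. Jensen's inequality then gives

$$Q_\vartheta^\mu\Big(\int_0^7|D_s|\,ds>t^{7/4}\Big)\le C\exp(-t^{7/2}/C).$$

2) Put $w(s)=s(t-s)/2$ and $\Sigma=\int_0^tw'(s)X_s\,ds$. The covariance function of $X$ is positive with integral $c/\tau^2$. So $\Sigma$ is centred Gaussian with variance at most $(c/\tau^2)\int_0^tw'^2=ct^3/(12\tau^2)$.

Since $\int_0^tw'=0$, (10) and integration by parts give

$$\Sigma\ge\frac{\Delta t^3}{12}+\int_0^t\big[w(s)\,\ell_s-w'(s)D_s\big]\,ds-Ct^2 .$$

If $V<v$ on $[0,t]$, the integrand is at least $[0.3\,w(s)-w'(s)]D_s$. This is nonnegative for $7\le s\le t$, and at least $-tD_s/2$ for $s\le7$. Outside the exceptional event of step 1) we thus have $\Sigma\ge\Delta t^3/12-Ct^{11/4}$. The Gaussian tail bound gives the upper bound on the probability.

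3) For the lower bound, fix $\vartheta'<\vartheta_*$, take $l$ from proposition 1 b) for this signal, and put $y=\vartheta-\vartheta'$. Start from $\mu$, but use the input

$$\widetilde R(s)=\vartheta's+\frac{yt}2\,\min(s,1).$$

By (6), the expectation of $|V|+|X|$ at time $\sqrt t$ is then bounded uniformly in $t$. After time $1$ the system evolves with constant signal $\vartheta'$. By the Markov property and proposition 1 b), the event

$$H=\{V<v\text{ on }[\sqrt t+l,\ \sqrt t+l+t]\}$$

has probability at least $\frac12e^{-Ct}$ under this input.

Lemma 1 a) holds with the same proof for a random starting point, included in $\mathcal G_0$. For $R(s)=\vartheta s$ we have $\rho(s)=y(s-t/2)$ for $s\ge1$, and so $I_{\sqrt t+l+t}\sim\tau^2y^2t^3/(12c)$. By stationarity, $Q_\vartheta^\mu(H)$ is the probability in the theorem. Let $t\to\infty$, then $a\to\infty$ and $\vartheta'\uparrow\vartheta_*$. $\square$

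**Remark 2:** The factor $4$ between theorems 2 and 3 also appears in the information matrix of [5] for $p=1$. The information for the slope is $\tau^2t^3/(3c)$ when the intercept is known, and $\tau^2t^3/(12c)$ when it is not.

## 5 Application: inference from subthreshold recordings

With known starting point and $Y$ reconstructed by (7), the estimator

$$\widehat\vartheta(t):=\frac3{t^3}\int_0^ts\,Y_s\,ds$$

is asymptotically efficient at rate $t^{3/2}$ ([5, theorem 3 and corollary 2]). Suppose that a recording is retained only if the potential stays below $v$. The next theorem describes the effect of this selection.

**Theorem 4:** Under the assumptions of theorem 2, fix $\vartheta$. There is a constant $C$ such that the following holds with $Q_\vartheta(\,\cdot\mid T>t)$-probability tending to $1$ as $t\to\infty$.

a) If $\vartheta<\vartheta_*$, then $|\widehat\vartheta(t)-\vartheta|\le C/t$.

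b) If $\vartheta\ge\vartheta_*$, put $\nu=186/377$ in case $\vartheta=\vartheta_*$, and $\nu=93/142$ in case $\vartheta>\vartheta_*$. Then

$$\frac{t^{-\nu}}C\le\vartheta_*-\widehat\vartheta(t)\le C\,t^{-\nu},\qquad\frac1t\int_0^{t/2}\big(|V_s-v|+|n_s-n_*|+m_s^3\big)\,ds\le C\,t^{-\nu}.$$

**Proof:** 1) By Cauchy-Schwarz,

$$\frac{t^3}3\,(\widehat\vartheta(t)-\vartheta)^2\le\int_0^tX_s^2\,ds .\tag{19}$$

For $\vartheta<\vartheta_*$ we have $Q_\vartheta(T>t)\ge e^{-Ct}$. By lemma 2 a), the event $\{\int_0^tX_s^2ds\ge Kt\}$ has conditional probability tending to $0$ if $K$ is large. This proves a).

2) Let $\Delta\ge0$, and take $\varepsilon$ and $\Lambda$ from the proof of theorem 2, so that $\varepsilon\asymp t^{-\nu}$. By that theorem and (18), for $H\in\mathcal G_t$,

$$Q_\vartheta(H\mid T>t)\le e^{C\Lambda}\,E_{\vartheta_*}\big(e^{\Delta S_t};\,H,\,T>t\big).\tag{20}$$

Put $\xi:=\vartheta_*-\widehat\vartheta(t)=-3t^{-3}\int_0^tsX_s^*\,ds$. On $\{T>t\}$, (12) gives

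$$t\,\xi\ge L_{t/2}-C,\qquad cS_t\le Ct-\tau^2t^3\xi/3\le Ct^2 .\tag{21}$$

3) Take $H=\{L_{t/2}\le\varepsilon t/K\}$ with $K\ge1$. By (21) and proposition 2, the right hand side of (20) is at most $\exp(C\Lambda-K^q\Lambda/C)$.

Next take $H=\{\xi\ge K\varepsilon\}$. If $\Delta>0$, then $\Delta\varepsilon t^3=\Lambda$ for large $t$, and (21) gives the bound $\exp(C\Lambda-K\Lambda/C)$. If $\Delta=0$, then $\varepsilon^2t^3=\Lambda$, and (19) with lemma 2 a) gives the bound $\exp(C\Lambda-K^2\Lambda/C)$.

For large fixed $K$ all these bounds tend to $0$. With conditional probability tending to $1$ we therefore have

$$\varepsilon t/K\le L_{t/2}\le t\,\xi+C\le K\varepsilon t+C .$$

As $\varepsilon t\to\infty$, this is the first assertion of b). The second follows from the upper bound on $L_{t/2}$, together with (11) and (12). $\square$

Thus, on long subthreshold recordings, all signals above $\vartheta_*$ lead to the same limiting estimate. During the first half of such a recording, $(V,n,m)$ spends most of the time near $(v,n_*,0)$. No equilibrium of the deterministic equations has $m=0$: the conditioned noise acts on the neuron like a block of its sodium channels.

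## References

[1] N. Feldheim, O. Feldheim, S. Mukherjee: Persistence and ball exponents for Gaussian stationary processes. arXiv:2112.04820.

[2] N. Feldheim, O. Feldheim, S. Nitzan: Persistence of Gaussian stationary processes: a spectral perspective. Ann. Probab. 49 (2021). arXiv:1709.00204.

[3] S. Holbach: Local asymptotic normality for shape and periodicity of a signal in the drift of a degenerate diffusion with internal variables. arXiv:1903.03440.

[4] A. Hodgkin, A. Huxley: A quantitative description of membrane current and its application to conduction and excitation in nerve. J. Physiol. 117 (1952), 500–544.

[5] R. Höpfner: Polynomials under Ornstein-Uhlenbeck noise and an application to inference in stochastic Hodgkin-Huxley systems. arXiv:2003.13531.

[6] R. Höpfner: On the long time behaviour of single stochastic Hodgkin-Huxley neurons with constant signal, and a construction of circuits of interacting neurons showing self-organized rhythmic oscillations. Math. Neurosci. Appl. 3 (2023), no. 1. arXiv:2203.16160.

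[7] R. Höpfner, E. Löcherbach, M. Thieullen: Ergodicity and limit theorems for degenerate diffusions with time periodic drift. Application to a stochastic Hodgkin-Huxley model. ESAIM Probab. Stat. 20 (2016). arXiv:1503.01648.

[8] E. Izhikevich: Dynamical Systems in Neuroscience. MIT Press, 2007.

[9] R. Liptser, A. Shiryaev: Statistics of Random Processes I. 2nd ed., Springer, 2001.

[10] T. Schwalger, F. Droste, B. Lindner: Statistical structure of neural spiking under non-Poissonian or other non-white stimulation. J. Comput. Neurosci. 39 (2015), 29–51.
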